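# Time-optimal feedback for the game of two cars with a distant evader: smaller distance thresholds and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Point capture of one Dubins vehicle by a faster one is studied. Let $r$ and $R$ be the turning radii of the pursuer and the evader, $\nu<1$ the ratio of their top speeds, and $d_0$ their initial distance. Chaudhari and Chakraborty state that if $r<R$ and $d_0\ge 2R+2\pi R/\nu$, then optimal play follows a common tangent of two turning circles. We give an explicit value and verify feedback saddle-point strategies under new distance conditions. In their model, where both vehicles may slow down, the leading term as $\nu\to0$ is lowered to $\pi(R+r)/\nu$. For $\nu$ near $1$ their statement is shown to be false, and the correct threshold lies between $(R+r)/\sqrt{1-\nu}$ and twice this number. For constant speeds, the tangent solution is extended to Cockayne's whole capture range $\nu^2r\le R$, with the best possible leading term $\pi R/\nu$. If in addition $\nu\le1/4$, the constant-speed game is solved for all headings and all $d_0\ge60r$, however large $R/\nu$ may be.

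**Index Terms.** Game of two cars, Dubins vehicle, value function, feedback saddle point.

## I. Introduction

In the game of two cars, posed by Isaacs [1], a pursuer and an evader move in the plane along paths of bounded curvature. The payoff is the time at which their positions first coincide. Extremal trajectories of this game are easy to write down. It is harder to decide from which initial states they are optimal, since each player must be protected against every deviation of the other. This paper addresses that question.

Much of the literature concerns the possibility of capture. Cockayne [2] found the parameters for which, at constant speeds, capture can be forced from every state. Barriers and singular surfaces for various parameters are described in [3]–[5]. Geometric constructions of optimal play go back at least to Meier [6]. Simakova [7] obtained controls and a value in a region of the state space; we know that paper only from its abstract and have not compared its region with ours. Recent feedback laws for related models [8], [9] give capture in finite time, without time optimality.

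The closest work is that of Chaudhari and Chakraborty [10]. They allow both vehicles to slow down and assume $r<R$. Theorems 30, 31 and 33 of their arXiv version state that if

$$d_0\ge 2R+2\pi R/\nu, \tag{I.1}$$

then each saddle-point trajectory is a circular arc followed by a common tangent of two turning circles, and a $2\times2$ matrix game selects the tangent. Their argument uses containment of subsets of reachable sets. Shorter distances, and other cases in which capture is possible, are left open there.

We work with a scalar function that measures the evader's lead in a given direction, and let the pursuer steer towards its maximizers. This is a form of Krasovskii's extremal aiming [11], applied to the reachable sets of [12]. The main work is at the states where two directions compete. The final approach uses two classical devices: retracing the evader's track [1], and matching its lateral velocity as in parallel navigation. Our contributions are the following.

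1. In the model of [10], with $r\le R$, we verify a saddle point beyond an explicit distance. For fixed $r<R$ its leading term as $\nu\to0$ is $\pi(R+r)/\nu$.
2. We show that (I.1) is insufficient in that model when $\nu$ is near $1$, and we find the correct threshold there within a factor of two.
3. For constant speeds we cover all $\nu^2r\le R$, with the optimal leading term $\pi R/\nu$.
4. For constant speeds, $\nu^2r\le R$ and $\nu\le1/4$, we solve the game whenever $d_0\ge60r$. This includes states from which the evader is caught while still turning.

Sections II and III contain the formulation and preliminary lemmas. Section IV shows why the matrix game has to be modified. The results are stated in Section V and proved in Sections VI–IX.

## II. Problem Formulation

Write $n(\phi)=(\cos\phi,\sin\phi)$ and $n^\perp(\phi)=n(\phi+\pi/2)$. Time is scaled so that the pursuer's top speed is $1$, and $0<\nu<1$. The pursuer $P$ and the evader $E$ obey

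$$\dot z_p=v_pn(\theta_p),\quad \dot\theta_p=v_pu/r,\qquad \dot z_e=v_en(\theta_e),\quad\dot\theta_e=v_ew/R,$$

with measurable inputs and $|u|,|w|\le1$. Two games are considered.

- In **game V**, the model of [10], $v_p\in[0,1]$ and $v_e\in[0,\nu]$.
- In **game C**, the model of [1], [2], $v_p\equiv1$ and $v_e\equiv\nu$.

Let $z=z_e-z_p$ and $d=|z|$. Capture occurs when $d=0$.

**Assumption 1.** In game V, $r\le R$. In game C, $\nu^2r\le R$.

By [2], in game C the pursuer can force capture from every state if and only if $\nu<1$ and $\nu^2r\le R$. Our proofs do not use this fact.

**Definition 2.** A *strategy* prescribes a set of inputs at each time, as a function of the states observed so far. A motion is *consistent* with it if the player's input lies in this set almost everywhere (a.e.), the other input being arbitrary. The pursuer *guarantees* $T$ if it has a strategy for which every consistent motion has capture time at most $T$. The evader guarantees $T$ if the same holds with "at least". If both guarantee $T$, their strategies form a *saddle point* and $T$ is the *value*.

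Let $\operatorname{Sgn}x=\{\operatorname{sgn}x\}$ for $x\ne0$, and $\operatorname{Sgn}0=[-1,1]$. Our strategies have finitely many stages. In each stage a player follows a path that is already known, or uses an upper semicontinuous, convex-valued feedback of the state, the time and the distances travelled. By Filippov's existence theorem [13], consistent motions therefore exist against every measurable input, and also when both players use these strategies. Neither player observes the other's current input.

**Problem 3.** Find the value and a saddle point, for all initial headings, under as weak a condition on $d_0$ as possible.

## III. Preliminaries

### A. The lead in a given direction

For $\phi\in\mathbb R$ put $\alpha=\phi-\theta_p$, which is *not* reduced modulo $2\pi$. Let $\beta\in[-\pi,\pi]$ be congruent to $\phi-\theta_e$. In the *$\phi$-play*, both vehicles move at top speed, turn at the maximal rate through $\alpha$ and $\beta$ respectively, and then go straight. With $x_+=\max\{x,0\}$, define

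$$g(\alpha)=|\alpha|-\sin|\alpha|,\qquad h(\beta,\sigma)=\int_0^\sigma\cos\big((|\beta|-y/R)_+\big)\,dy,$$

$$\Phi(\phi,\sigma)=z\cdot n(\phi)+rg(\alpha)+h(\beta,\sigma).$$

A prime denotes $\partial/\partial\phi$. Integration of the $\phi$-play gives

$$z(t)=\big(\Phi(\phi,\nu t)-t\big)n(\phi)+\Phi'(\phi,\nu t)\,n^\perp(\phi),\qquad t\ge r|\alpha|, \tag{III.1}$$

where $\Phi$ is evaluated at the initial state. We abbreviate

$$i=\operatorname{sgn}\alpha,\quad j=\operatorname{sgn}\beta,\quad \beta_f=(|\beta|-\sigma/R)_+,\quad a=1-\cos\alpha,\quad b=\cos\beta_f-\cos\beta .$$

Then $g'=ia$, $h_\beta=-jRb$, $h_\sigma=\cos\beta_f$ and $0\le Rb\le\min\{2R,\sigma\}$. If $z=d\,n(\lambda)$, then

$$\Phi'=-d\sin(\phi-\lambda)+ira-jRb. \tag{III.2}$$

Along a motion, with $\phi$ fixed,

$$\dot\Phi=-v_p+v_pa(1-iu)+(v_e+\dot\sigma)\cos\beta_f-v_eb(1-jw). \tag{III.3}$$

For $\sigma>0$ the function $\Phi$ is $C^1$ except at $|\beta|=\pi$. There $\Phi'$ jumps upwards by $4Rs^2$, where

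$$s=\sin\big(\tfrac12\min\{\sigma/R,\pi\}\big),\qquad 2Rs\le\sigma .$$

Such a *corner* is never a local maximum.

**Definition 4.** The *window* of a polar angle $\lambda$ of $z$ is $[\lambda-\pi/2,\lambda+\pi/2]$. Let $\lambda_+\in[\theta_p,\theta_p+2\pi)$ be a polar angle of $z$, and let $\lambda_-=\lambda_+-2\pi$. Define $T_\pm$ and $T^*$ by

$$\max_{|\phi-\lambda_\pm|\le\pi/2}\Phi(\phi,\nu T_\pm)=T_\pm,\qquad T^*=\min\{T_+,T_-\}. \tag{III.4}$$

A maximizer in (III.4), for a sign with $T_\pm=T^*$, is an *optimal direction*.

The roots exist and are unique, because $|h_\sigma|\le1$ and $\nu<1$. Below, $T^*$ always refers to the initial state.

**Lemma 5.** If $d>2r+\min\{2R,\sigma\}$, every maximizer of $\Phi(\cdot,\sigma)$ on a window is interior and satisfies $d|\sin(\phi-\lambda)|\le2r+\min\{2R,\sigma\}$. If

$$\sin\epsilon:=\frac{2r+\min\{2R,\nu T^*\}}{d_0}\le\frac12,\qquad 0<\epsilon\le\frac\pi6, \tag{III.5}$$

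then every sign with $T_\pm=T^*$ has $|\lambda_\pm-\theta_p|\le7\pi/6$.

*Proof.* The first claim follows from (III.2). Suppose that $\lambda_+-\theta_p>7\pi/6$, and let $\phi$ maximize $\Phi(\cdot,\nu T^*)$ on the window of $\lambda_-$. Then $\alpha>-\pi$, so $\Phi(\phi+2\pi,\nu T^*)>\Phi(\phi,\nu T^*)\ge T^*$. Hence $T_+>T^*$. The other sign is symmetric. ∎

### B. Common tangents

For $\sigma\ge\pi R$ we have $\Phi=\sigma+F$, where

$$F(\phi)=z\cdot n(\phi)+rg(\alpha)-Rg(\beta).$$

Let $K_\pm\ge d-\pi R$ be the maxima of $F$ on the two windows. If $d\ge\pi R/\nu$, it follows that

$$T_\pm=K_\pm/(1-\nu). \tag{III.6}$$

The turning circles have centres $O_p^i=z_p+irn^\perp(\theta_p)$ and $O_e^j=z_e+jRn^\perp(\theta_e)$, where $i,j=\pm1$. The equation $F'=0$ reads $(O_e^j-O_p^i)\cdot n^\perp(\phi)=jR-ir$, and $-F''=(O_e^j-O_p^i)\cdot n(\phi)$. An interior maximizer is therefore the direction of the common tangent that leads from circle $i$ to circle $j$ and agrees with both orientations. There

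$$F=\sqrt{|O_e^j-O_p^i|^2-(ir-jR)^2}+r|\alpha|-R|\beta| . \tag{III.7}$$

In a *common tangent play*, both vehicles enter one of these four tangents at top speed, after arcs $|\alpha|,|\beta|\in[0,2\pi)$, and capture occurs on the tangent. Its duration $T_{ij}$ is (III.7) divided by $1-\nu$. The numbers $T_{ij}$ are the matrix entries of [10].

### C. Competing directions

**Lemma 6.** Let $\sigma(t)>0$ be locally Lipschitz. Let $W(t)$ be the maximum of $\Phi(\cdot,\sigma(t))$ over an interval with locally Lipschitz endpoints. For a.e. $t$, every interior maximizer satisfies $\dot W=\dot\Phi$.

*Proof.* Take a time at which $W$, $\sigma$ and the state are differentiable and the equations of motion hold. For a fixed interior maximizer, $W-\Phi$ has a local minimum at that time. ∎

**Lemma 7.** Let $\phi_1<\phi_2$ be local maximizers of $\Phi(\cdot,\sigma)$ with the same value $W$, and let $\delta=\phi_2-\phi_1<\pi$. Suppose that

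$$L(\phi):=W-r|\alpha|-(\sigma-R|\beta|)_+>0\quad\text{on }[\phi_1,\phi_2].$$

Let $\bar L$ be the mean of $L$ on this interval with weight $\cos(\phi-\bar\phi)$, where $\bar\phi$ is the midpoint. Then the interval contains a corner, $j_1=-j_2$, and

$$\sin(\delta/2)\le 2Rs^2/\bar L,\qquad b_1,b_2\ge s^2(1+\cos\delta).$$

*Proof.* Between corners, $g''+g=|\alpha|$ and $h_{\beta\beta}+h=(\sigma-R|\beta|)_+$. So $f=W-\Phi$ satisfies $f''+f=L$, and $f=f'=0$ at both ends. Multiplying by $\cos(\phi-\bar\phi)$ and integrating by parts gives

$$2\bar L\sin(\delta/2)=\sum_{\text{corners }\phi_0}(\text{jump of }\Phi'\text{ at }\phi_0)\cos(\phi_0-\bar\phi). \tag{III.8}$$

Hence there is a corner, necessarily only one. This gives $j_1=-j_2$ and the first bound.

If $|\beta_k|\ge\sigma/R$, then $b_k=2s\sin(|\beta_k|-\sigma/(2R))\ge2s^2$. Otherwise $b_k=1+\cos(\phi_k-\phi_0)\ge1+\cos\delta$. ∎

We say that $P$ *steers towards* a compact set $M$ of directions if $v_p=1$ and $u$ lies in the convex hull of $\bigcup_{\phi\in M}\operatorname{Sgn}\alpha$. Suppose that $M$ has diameter less than $\pi$. Then either $a(1-iu)=0$ for some member of $M$, or $M$ contains $\phi_1<\theta_p<\phi_2$. In the second case, whatever $u$ is,

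$$a_1(1+u)+a_2(1-u)\le2(1-\cos\delta). \tag{III.9}$$

### D. The path to the evader's position

**Lemma 8.** If $d>2r$, then $\Phi(\cdot,0)$ has a unique maximizer $\phi_U$ on a window. The maximum $U$ is the length of a path from $P$ to $z_e$, made of a turn through $\alpha_U$ and a segment of length $\ell=U-r|\alpha_U|\ge d-2r$. Along any motion this path can be continued as long as $\ell>0$. When $P$ steers towards $\phi_U$,

$$\dot U=-1+v_e\cos\beta_U,\qquad \ell\,\dot\phi_U=-v_e\sin\beta_U. \tag{III.10}$$

*Proof.* At a maximizer, $\Phi'=0$ and $\ell=-\Phi''\ge0$. By the computation behind (III.1), the path then ends at $z_e$. Also $\ell^2+r^2=|z_e-O_p^i|^2\ge(d-r)^2$, which gives the bound on $\ell$.

A circle has only one suitably oriented tangent leading to $z_e$. Two maximizers with turns of opposite signs would both have $|\alpha|<\pi$, and their paths would end on opposite sides of $P$'s heading line. This proves uniqueness.

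The implicit function theorem, applied to $\Phi'=0$, gives the continuation and $\ell\dot\phi_U=-v_e\sin\beta_U+v_p(1-iu)\sin\alpha_U$. The formula for $\dot U$ is (III.3). ∎

## IV. A Counter Example for the Matrix Game

**Example 9.** Place $P$ at the origin with heading $0$, and $E$ at $(d,0)$ with heading $\pi$. For large $d$, the tangent $(i,j)$ has direction $-2jR/d+o(1/d)$. If $i=j$, the pursuer needs almost a full circle to reach it. Thus $T_{++}=T_{--}$ exceeds $T_{+-}=T_{-+}$ by $(2\pi r+o(1))/(1-\nu)$. The matrix $(T_{ij})$ has no pure saddle point, and its min-max is larger than $T^*=T_{+-}$.

The reason is that a pursuer facing the evader can reverse a small turn. Its real choice is between the two windows, which is why (III.4) takes the minimum over windows rather than circles.

## V. Main Results

### A. Value and saddle-point trajectories

In game C put $m=4+8\nu$. In game V choose any $\eta\in(0,\tfrac12)$ and put

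$$m=\frac{c(1+\eta)}{\nu}+\frac1\eta+5.1,\qquad c=\begin{cases}\pi&\text{if }(1+\eta)r\le R,\\ \pi+1&\text{otherwise.}\end{cases}$$

**Theorem 10.** Consider either game under Assumption 1, with arbitrary initial headings.

(a) The pursuer guarantees $T^*=\min\{K_+,K_-\}/(1-\nu)$ if

$$d_0\ge\pi R/\nu+\max\{2R+4r,\;mr\}. \tag{V.1}$$

(b) If in addition

$$d_0\ge 2(R+r)/\sqrt{1-\nu}, \tag{V.2}$$

then $T^*$ is the value. Every motion generated by the saddle point constructed below is a common tangent play.

*Proof.* See Section VII.

At constant speeds a slow evader need not complete its turn, and $R$ disappears from the distance condition.

**Theorem 11.** In game C, let $\nu^2r\le R$, $\nu\le1/4$ and $d_0\ge60r$. Then, for all initial headings, the value is the number $T^*$ in (III.4). Every motion generated by the saddle point constructed below is the $\phi$-play of an optimal direction. The evader's path is a single arc if $\nu T^*\le R|\beta|$, and otherwise the play is a common tangent play.

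*Proof.* See Section VIII.

Both large terms in Theorem 10 are needed.

**Theorem 12.** Fix $r$ and $R$.

(a) Let $0<\kappa<\pi$. For all sufficiently small $\nu$, no common tangent play exists from the head-on state with $d_0=\kappa R/\nu$.

(b) Consider game V with $r<R$. For every $\nu$ sufficiently close to $1$, there is a state with $d_0=(R+r)/\sqrt{1-\nu}$ at which each $T_{ij}$ is either larger than a time guaranteed by $P$ or smaller than a time guaranteed by $E$. Hence no common tangent play is a saddle-point play, although (I.1) holds.

*Proof.* See Section IX.

**Remark 13.** For fixed $r<R$, let $d^*(\nu)$ be the infimum of the distances beyond which a common tangent play is optimal for all headings. In game V, Theorems 10 and 12 give

$$\pi R-o(1)\le\nu d^*\le\pi(R+r)+o(1)\quad(\nu\to0),\qquad R+r\le d^*\sqrt{1-\nu}\le2(R+r)\quad(\nu\text{ near }1).$$

In game C they give $\nu d^*\to\pi R$ as $\nu\to0$.

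Suppose that $\nu\le1/2$. Then (I.1) implies (V.1) and (V.2) in game C whenever $r\le R$, and in game V whenever $r\le R/2$ (take $\eta=2/5$). The latter case includes the parameters simulated in [10]. For some other parameters our conditions are more demanding than (I.1). Apart from Theorem 12(b), we do not decide the distances in between.

### B. Feedback law

The evader turns towards an optimal direction. If $P$ is facing almost directly away, $E$ keeps two directions available until $P$ has chosen a side.

Under Theorem 10, the pursuer steers towards the direction of greatest lead, computed with a horizon that shrinks from $\pi R/\nu$ to zero. Once $U\le(1-\nu)(T^*-t)$, it aims at the evader's position and begins the final approach. The candidate directions are common tangents, or tangents from the pursuer's circles to $z_e$ or to the ends of the evader's two extreme arcs. Each input thus needs a bounded number of closed-form evaluations. Under Theorem 11, one monotone scalar equation must also be solved.

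## VI. Proof of the Evader's Guarantee

In this section $\beta$ may be any real representative of $\phi-\theta_e$. Equations (III.1) and (III.3) remain valid, with $b\le2$.

**Lemma 14.** In game C, suppose that $|\alpha|\le\pi$ and $\Phi(\phi,\nu\tau)\ge\tau$. Suppose also that a unit vector $\bar n$ satisfies $\bar n\cdot n(\phi)\ge0$ and $z\cdot\bar n>\pi r+\min\{2R,\nu\tau\}$. If $E$ follows its part of the $\phi$-play, there is no capture before time $\tau$. Capture at time $\tau$ requires that $\tau>\pi r$, that $\Phi(\phi,\nu\tau)=\tau$, and that $P$ follow the $\phi$-play too.

*Proof.* Up to time $\tau$, the evader moves back along $\bar n$ by at most $\min\{2R,\nu\tau\}$. So there is no capture for $t\le\min\{\pi r,\tau\}$.

At time $t$, the angle between $P$'s heading and $n(\phi)$ is at least $(|\alpha|-t/r)_+$. Hence $z(t)\cdot n(\phi)\ge\Phi(\phi,\nu t)-t$ for $t\ge\pi r$. The right side decreases strictly and is nonnegative at $\tau$.

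Equality forces $P$ to turn to the heading $\phi$ as fast as possible and then keep it. If $|\alpha|=\pi$ there are two such paths. Both are $\phi$-plays, for values of $\phi$ that differ by $2\pi$, and their endpoints are different. ∎

We say that $E$ *commits* to $\phi$ when it starts this play.

**Proposition 15.** In either game, suppose that (III.5) holds and $\cos^2\epsilon\ge\nu$. Then $E$ guarantees $T^*$. A consistent motion that ends in capture at time $T^*$ is the $\phi$-play of an optimal direction, and $P$ completes its turn.

*Proof.* Consider game C first. Fix maximizers $\phi_\pm$ of $\Phi(\cdot,\nu T^*)$ on the two initial windows, and follow $\alpha_\pm,\beta_\pm$ continuously in time. Put

$$S_\pm(t)=\Phi\big(\phi_\pm,\nu(T^*-t)\big)-(T^*-t),\qquad S_\pm(0)\ge0 .$$

By (III.5),

$$d_0\cos\epsilon>\pi r+\min\{2R,\nu T^*\}. \tag{VI.1}$$

If one of $|\alpha_\pm|$ is at most $\pi$, the evader commits to that direction at once. Lemmas 5 and 14 apply with $\bar n=n(\phi_\pm)$.

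Otherwise

$$\phi_-+2\pi<\theta_p+\pi<\phi_+ , \tag{VI.2}$$

and both ends of this interval lie within $\epsilon$ of the initial $\lambda_+$. Let $\bar n$ be the unit vector of its midpoint. While (VI.2) holds,

$$\dot z\cdot\bar n\ge\cos\epsilon-\nu\ge0,\qquad a_\pm>1+\cos2\epsilon\ge2\nu .$$

In particular $z\cdot\bar n\ge d_0\cos\epsilon$, so there is no capture. During this stage $E$ takes $w\in\operatorname{Sgn}\beta_i$ for the index $i$ with the smaller $S_i$, and uses the convex hull of the two sets at a tie. By (III.3),

$$\dot S_i=a_i(1-iu)-\nu b_i(1-j_iw).$$

Away from ties the smaller $S_i$ does not decrease. At a.e. tie the two derivatives are equal, and we claim that they are positive.

- If $j_+=-j_-\ne0$, then $\sum_i\dot S_i/a_i\ge2-\sum_i(2\nu/a_i)(1-j_iw)>0$.
- Otherwise $b_i(1-j_iw)=0$ for some $i$. Then either $\dot S_i>0$, or $u=i$ and $\dot S_{-i}\ge2a_{-i}-4\nu>0$.

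Thus $\min S_\pm$ is nondecreasing. When (VI.2) first fails, some $|\alpha_i|$ equals $\pi$, and $E$ commits to $\phi_i$. Lemma 14 and (VI.1) give the guarantee.

Now suppose that capture occurs at $T^*$. By Lemma 14, $\min S_\pm\equiv0$ up to the commitment. So ties have measure zero, and $u=i$ for the smaller index. The other $S$ then increases strictly, so the smaller index never changes, and both players follow the $\phi_i$-play up to the commitment. The direction $\phi_i$ is optimal, and by (III.1) its play ends in capture at $T^*$. Lemma 14 shows that $P$ must continue this play, since the other path available when $|\alpha|=\pi$ ends elsewhere.

In game V, let $s_p,s_e$ be the distances travelled. The rule $v_e\in\frac\nu2\big(1+\operatorname{Sgn}(\nu s_p-s_e)\big)$ keeps $s_e=\nu s_p$. With $s_p$ as time, the motion is one of game C, and $E$ steers as above. Capture requires $t\ge s_p\ge T^*$, and $t=T^*$ forces top speeds throughout. ∎

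## VII. Proof of Theorem 10

Condition (V.1) gives $d_0\ge4(R+r)$, so (III.5) and (III.6) hold. Choose a sign with $T_\pm=T^*$, and follow its angle $\lambda$ and its window continuously in time. Put

$$\Lambda=d_0-\pi R/\nu,\qquad B(t)=(1-\nu)(T^*-t).$$

### A. Reaching a direct chase

**Lemma 16.** In either game, $P$ can force a time $t_s\le\pi R/\nu$ at which

$$U=B,\qquad \ell\ge\Lambda-2.1r,\qquad|\alpha_U|\le4\pi/3 .$$

*Proof.* Let $\sigma=\pi R-\nu t$. In game C put $\hat\Phi=\Phi$. In game V define $\hat\Phi$ by replacing $h$ with $h_+$, which accounts for an evader that stops. Let $W$ be the maximum of $\hat\Phi(\cdot,\sigma)$ on the window. The pursuer steers towards the maximizers until the first time $t_s$ at which $U\le B$.

Since $0\le g(\beta)\le\pi$, we have $U(0)-\pi R\le B(0)\le U(0)$ and $W(0)=B(0)+\pi R$. Also $U(0)\ge d_0$. Hence, during this stage,

$$U\ge B\ge U(0)-\pi R/\nu,\qquad B+\sigma\ge\Lambda+\sigma/\nu. \tag{VII.1}$$

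*Step 1: the vehicles stay apart.* Let $A=\max\{|\alpha_U(0)|,2.1\}$. By Lemma 5, $A\le4\pi/3$. We have

$$U(0)-rA\ge d_0-2.1r,\qquad U(0)-rg(A)\ge d_0-1.3r .$$

If $A=2.1$, these follow from $U(0)\ge d_0$. Otherwise they follow from $\ell(0)\ge d_0-2r$ and $z(0)\cdot n(\phi_U)\ge\sqrt{d_0^2-4r^2}$.

Consider an initial time interval on which $d>2(R+r)$ and $|\alpha_U|<A+0.1$. There $\ell\ge\Lambda-2.2r\ge1.8r$. If $|\alpha_U|\ge2.1$, then $|\lambda-\theta_p|\ge\pi/2$. Indeed, otherwise $|\alpha_U|<\pi$ and

$$0<z\cdot n(\theta_p)=r\sin|\alpha_U|+\ell\cos\alpha_U<0.87r-0.9r,$$

which is impossible. So all interior directions of the window have the same sign of $\alpha$. The maximizers of $\hat\Phi$ are interior, as in Lemma 5, and thus $P$ is steering towards $\phi_U$. By (III.10), $|\alpha_U|$ then decreases.

Consequently $|\alpha_U|\le A$ and $\ell\ge\Lambda-2.1r$. Moreover $d\ge U-rg(A)\ge\Lambda-1.3r>2(R+r)$. By continuity these bounds hold throughout the stage.

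*Step 2: $\dot W\le-1$ at a.e. time at which $W\ge B+\sigma$.* For $|\beta|\le\sigma/R$ we have $h>0$, and for $|\beta|\ge\sigma/R$ we have $h=2Rs\cos(|\beta|-\sigma/(2R))$. In game V, therefore, the corners of $\hat\Phi$ are at $|\beta|=\pi/2+\sigma/(2R)$, each with an upward jump $2Rs$. They are not maximizers. The proofs of Lemma 6 and of (III.8) apply to $\hat\Phi$, with the same $L$.

Every maximizer thus satisfies $\dot W+1=a(1-iu)-\mathcal E$, where

$$\mathcal E=(\nu-v_e)\cos\beta_f+v_eb(1-jw),$$

except that $\mathcal E=-v_e\cos\beta$ in game V when $h<0$. In game V, $\cos\beta_f\ge s$ if $h>0$, and $-\cos\beta\ge s$ if $h<0$. So $\mathcal E\ge0$ in all cases.

It remains to treat two maximizers $\phi_1<\theta_p<\phi_2$. By (III.9), it suffices to show that

$$\mathcal E_1+\mathcal E_2\ge2(1-\cos\delta). \tag{VII.2}$$

Between them $|\alpha|<\pi$, so (VII.1) and $\Lambda\ge2R+4r$ give

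$$L\ge2R+\sigma/\nu-(\sigma-R|\beta|)_+>0 .$$

By (III.8), at least one corner of $\hat\Phi$ lies between them.

Suppose first that we are in game V and there is exactly one corner. Then $h$ has opposite signs at $\phi_1$ and $\phi_2$, so $\mathcal E_1+\mathcal E_2\ge\nu s$. Also

$$\bar L\ge2R(1-s+s/\nu)\ge2R\max\{1,s/\nu\}\ge2R\sqrt{s/\nu}.$$

Now (III.8) gives $2(1-\cos\delta)\le4R^2s^2/\bar L^2\le\nu s$, which proves (VII.2).

If there are two corners in game V, then $h>0$ at both maximizers, because the arc on which $h>0$ is longer than $\pi$. In this case, and always in game C, Lemma 7 applies to $\Phi$. Let $\phi_0$ be the corner of $\Phi$ that it provides. Then $(\sigma-R|\beta|)_+\le\sigma|\phi-\phi_0|/\pi$. Since the weight is symmetric, the mean of $|\phi-\phi_0|$ is at most $\delta/2<\pi/2$. Hence

$$\bar L\ge2R+\sigma(1/\nu-1/2)\ge Rs(1+2/\nu)\ge Rs\sqrt{8/\nu}.$$

Lemma 7 yields $1-\cos\delta\le\nu s^2$, $b_1,b_2\ge s^2$ and $j_1=-j_2$. So $\mathcal E_1+\mathcal E_2\ge2(\nu-v_e)s+2v_es^2\ge2\nu s^2$, and (VII.2) holds again.

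Since $B+\sigma$ has derivative $-1$, Step 2 gives $W\le B+\sigma$ throughout. At $t=\pi R/\nu$ this reads $U\le B$, so the stage has ended by then. ∎

### B. Final approach at constant speeds

**Lemma 17.** In game C, from the state of Lemma 16, $P$ can force capture by time $T^*$.

*Proof.* First $P$ steers towards $\phi_U$ until $\alpha_U=0$. By (III.10), $U\le B$ persists. Put

$$k=1+\tfrac65\nu,\qquad \ell_*=(\tfrac74+3\nu)r,\qquad Y=U-kr|\alpha_U|\le\ell .$$

Initially $Y\ge(4+8\nu-2.1-5.03\nu)r>\ell_*$. While $\ell\ge\ell_*$ we have $kr/\ell\le4/7$, and (III.10) gives

$$\dot Y\ge k-1-\nu\sqrt{1+k^2r^2/\ell^2}>0 .$$

So $\ell>\ell_*$ throughout, and $|\alpha_U|$ decreases at a rate of at least $2/(3r)$. When it reaches zero,

$$3r\arcsin\nu\le\tfrac{3\pi}{2}\nu r<\ell_*<d=U\le B .$$

Now put $\gamma_p=\theta_p-\lambda$ and $\gamma_e=\theta_e-\lambda$, with $\gamma_p=0$ at this moment. Let

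$$q=d\dot\lambda=\nu\sin\gamma_e-\sin\gamma_p .$$

From here on $P$ uses $u\in\operatorname{Sgn}q$. Suppose that $q>0$ initially; the case $q<0$ is symmetric. The quantity $f=d-3r(\arcsin\nu-\gamma_p)$ is initially positive. While $f>0$ and $q>0$, we have $q\le\arcsin\nu-\gamma_p<d/(3r)$. Hence $r\dot\gamma_p\ge2/3$ and $\dot f\ge1-\nu>0$. It follows that $q$ reaches zero in finite time, with $d>0$.

After that, $q$ stays zero. Indeed,

$$\dot q=\frac{\nu^2}{R}w\cos\gamma_e-\frac ur\cos\gamma_p-\frac{\dot d}{d}\,q ,$$

and near $q=0$ we have $\cos\gamma_p=\sqrt{1-(\nu\sin\gamma_e-q)^2}\ge|\cos\gamma_e|-O(|q|)$. As $\nu^2/R\le1/r$, this gives $\frac{d}{dt}|q|\le O(|q|)$ locally while $d>0$, and Gronwall's inequality applies.

So from the moment of alignment, $|\sin\gamma_p|\le\nu|\sin\gamma_e|$ and $\cos\gamma_p>0$. Therefore

$$-\dot d\ge\sqrt{1-\nu^2\sin^2\gamma_e}-\nu\cos\gamma_e\ge1-\nu .$$

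Thus $d\le B$ until capture, and $B(T^*)=0$. ∎

### C. Final approach at variable speeds

**Lemma 18.** In game V, from the state of Lemma 16, $P$ can force capture by time $T^*$.

*Proof.* Let $\rho=(1+\eta)r$, $\gamma=|\beta_U|\in[0,\pi]$ and $S=B-U$. The pursuer steers towards $\phi_U$ until $S\ge\rho g(\gamma)$. By (III.10),

$$S(t_s)=0,\qquad\dot S=\nu-v_e\cos\gamma,\qquad\dot\gamma\le v_e/R .$$

During the first $c\rho/\nu$ units of time in this stage, $S\le\pi\rho$ gives $U\ge U(t_s)-c\rho/\nu$. Also $|\alpha_U|$ does not increase while $\ell>r$. So by (V.1),

$$\ell\ge\Lambda-2.1r-c\rho/\nu\ge(3+1/\eta)r. \tag{VII.3}$$

*Step 1: the stage ends within this time.* Let $c=\pi$, so that $\rho\le R$. Suppose that the stage lasts for the time $\pi\rho/\nu$. Let $\gamma_1$ be the final angle and $l\le\pi\rho$ the length travelled by $E$. At arclength $y$ before the end, $\gamma\ge(\gamma_1-y/\rho)_+$. Hence

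$$S\ge\pi\rho-\int_0^l\cos\big((\gamma_1-y/\rho)_+\big)\,dy\ge\rho g(\gamma_1),$$

because the integral is convex in $l$, with values $0$ and $\pi\rho-\rho g(\gamma_1)\ge0$ at $l=0$ and $l=\pi\rho$.

Let $c=\pi+1$. Write $S=\rho g(\zeta)$, so that $0<\zeta<\gamma$ inside the stage. Since $\dot S\ge\nu\min\{1,1-\cos\gamma\}$, we get $\rho\max\{1,1-\cos\zeta\}\dot\zeta\ge\nu$. The claim follows from $\int_0^\pi\max\{1,1-\cos\zeta\}\,d\zeta=\pi+1$.

*Step 2: a short path to the evader's position and heading.* At the end of the stage, choose the representative of $\theta_e$ with $|\phi_U-\theta_e|=\gamma$, and put

$$G(\phi)=\Phi(\phi,0)+rg(\phi-\theta_e).$$

Let $x=|\phi-\phi_U|\le\pi/2$. The function $f=U-\Phi(\cdot,0)$ satisfies $f''+f\ge\ell-rx$, with $f=f'=0$ at $\phi_U$. Hence $f\ge\ell(1-\cos x)-rg(x)$. Moreover $g(x)\le1-\cos x$, and

$$g(\gamma+x)=g(\gamma)+g(x)+(1-\cos\gamma)\sin x+\sin\gamma\,(1-\cos x).$$

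Put $\mu=\ell-3r$. By (VII.3), $\mu\ge r/\eta>2r$, and the preceding formulas give

$$G(\phi)\le U+rg(\gamma)+r(1-\cos\gamma)\sin x-\mu(1-\cos x).$$

At $x=\pi/2$ the right side is less than $G(\phi_U)$, so $G$ has an interior maximizer $\phi$. Since $(1-\cos\gamma)^2\le2g(\gamma)$,

$$G(\phi)\le U+rg(\gamma)+\frac{r^2(1-\cos\gamma)^2}{2\mu}\le U+\rho g(\gamma)\le B .$$

Consider the path that turns from $\theta_p$ to $\phi$, runs straight for the length $-G''(\phi)\ge0$, and turns to $\theta_e$, both turns having radius $r$. Its length is $G(\phi)$. Its displacement along $n(\phi)$ is $z\cdot n(\phi)$, and along $n^\perp(\phi)$ it is $z\cdot n^\perp(\phi)-G'(\phi)$. As $G'(\phi)=0$, it ends at the evader's current position and heading.

The pursuer follows this path at top speed and then retraces the evader's subsequent track, which is admissible because $r\le R$. The gap along this curve starts at no more than $B$ and shrinks at a rate of at least $1-\nu$. ∎

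**Proof of Theorem 10.** Lemmas 16–18 give (a). Under (V.2) we have $\cos^2\epsilon\ge\nu$, so Proposition 15 gives the value and identifies the motion as a $\phi$-play. Since $\nu T^*\ge\pi R$, the evader completes its turn, and the play is a common tangent play. ∎

## VIII. Proof of Theorem 11

Scale lengths and times so that $r=1$. If $R<60\nu^2$, the right sides of (V.1) and (V.2) are less than $15\pi+11.5<60$, and Theorem 10 and Proposition 15 apply. We may therefore assume that

$$\nu^2/R\le1/60 .$$

One of $\lambda_\pm$ lies within $\pi$ of $\theta_p$. Hence $(1-\nu)T^*\le d_0+g(3\pi/2)$, and $\nu T^*\le d_0/3+2$. So (III.5) holds and $\cos^2\epsilon\ge3/4>\nu$. By Proposition 15, it remains only to show that $P$ guarantees $T^*$.

Choose a sign with $T_\pm=T^*$ and follow $\lambda$ continuously. Define the collision heading, the heading error and a reduced window by

$$\phi_c=\lambda+\arcsin\big(\nu\sin(\theta_e-\lambda)\big),\qquad\chi=\phi_c-\theta_p,$$

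$$I=\{\phi:\ |\phi-\lambda|\le\pi/2,\ |\phi-\phi_c|\le d/15\}.$$

Let $\tau$ be the root of $\max_I\Phi(\cdot,\nu\tau)=\tau$. It is a locally Lipschitz function of the state, and initially $\tau\le T^*$. The pursuer steers towards the maximizers in this equation. We study this feedback in the region

$$|\chi|\le d/15. \tag{VIII.1}$$

By Lemma 5, initially $|\chi|\le7\pi/6+\arcsin\frac14<4$, so the motion starts in this region.

*Step 1: size of $\tau$.* We have $z=\tau_c\big(n(\phi_c)-\nu n(\theta_e)\big)$ for some $\tau_c\ge d/(1+\nu)$. Since $h\ge\sigma\cos\beta$, it follows that $\Phi(\phi_c,\nu\tau_c)\ge\tau_c$, and so $\tau\ge\tau_c$. On $I$ we have $|\alpha|\le2d/15$, and $g(\alpha)\le2|\alpha|$. Therefore

$$0.8d\le\tau\le1.7d,\qquad|\alpha|\le2d/15\le\tau/6\quad\text{on }I. \tag{VIII.2}$$

*Step 2: every maximizer is interior to $I$.* At a maximizer, $d\cos(\phi-\lambda)=\tau-g-h\ge5\tau/12>0$. So $|\phi-\lambda|<\pi/2$.

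Suppose that $\phi=\phi_c+d/15$. Then the left derivative $\Phi'$ is nonnegative. Comparing the two paths of the $\phi$-play with straight segments, we obtain from (III.1)

$$\Phi'n^\perp(\phi)=z+\nu\tau n(\theta_e)-\tau n(\phi)+\Delta,\qquad|\Delta|\le\frac{\alpha^2}2+\frac{\nu^2\tau^2}{2R}\le\Big(\frac1{90}+\frac{1.7}{120}\Big)d\tau<\frac{d\tau}{30}.$$

The component along $n^\perp(\lambda)$ gives

$$\tau\big(\sin(\phi-\lambda)-\sin(\phi_c-\lambda)\big)<d\tau/30 .$$

On the other hand, let $|x|\le\pi/2$ and $|y|\le\arcsin\frac14$ with $x\ne y$. Then $|x\pm y|/2<0.92$, so

$$\frac{\sin x-\sin y}{x-y}\ge\cos(0.92)\,\frac{\sin0.92}{0.92}>\frac12 .$$

This is a contradiction. The case $\phi=\phi_c-d/15$ is symmetric.

*Step 3: (VIII.1) persists until capture.* At a state with $|\chi|=d/15$, Step 2 shows that every maximizer has $\operatorname{sgn}\alpha=\operatorname{sgn}\chi$. The same is true at nearby states, so $u=\operatorname{sgn}\chi$ there. Now

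$$d|\dot\lambda|=|\sin(\phi_c-\lambda)-\sin(\theta_p-\lambda)|\le|\chi|,\qquad|\dot\phi_c|\le(1+\nu)|\dot\lambda|+\nu^2/R .$$

Near such a state, therefore,

$$\frac{d}{dt}\Big(|\chi|-\frac d{15}\Big)\le-1+\frac{5|\chi|}{4d}+\frac1{60}+\frac1{12}<0 .$$

*Step 4: $\dot\tau\le-1$.* By Lemma 6 and (III.3), at a.e. time every maximizer satisfies

$$(1-\nu\cos\beta_f)(\dot\tau+1)=a(1-iu)-\nu b(1-jw). \tag{VIII.3}$$

Only the case of two maximizers $\phi_1<\theta_p<\phi_2$ needs an argument. By (VIII.2), $L\ge\tau(1-\frac16-\frac14)=7\tau/12$ between them. Lemma 7 and $2Rs\le\nu\tau$ give $\sin(\delta/2)\le12\nu s/7\le3/7$. Hence

$$1-\cos\delta\le\tfrac{72}{49}\nu s^2,\qquad b_1,b_2\ge\tfrac{80}{49}s^2,\qquad j_1=-j_2 .$$

By (III.9), the right sides of (VIII.3) for $\phi_1$ and $\phi_2$ have a nonpositive sum. So $\dot\tau\le-1$.

Thus $0.8d\le\tau\le T^*-t$ until capture, which occurs by time $T^*$. ∎

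## IX. Proof of Theorem 12

(a) In a common tangent play, $E$ finishes its turn before capture, so $R|\beta|/\nu\le T_{ij}$. By (III.7) this implies $R|\beta|/\nu\le d_0+O(R+r)$. In the head-on state, $|\beta|\to\pi$ for all four tangents as $d_0\to\infty$. The inequality therefore fails for $d_0=\kappa R/\nu$ and small $\nu$.

(b) Write $d$ for $d_0$, so that $1-\nu=(R+r)^2/d^2$, and let $d\to\infty$. Place $P$ at the origin and $E$ at $(d,0)$, with

$$\theta_p=\pi+R/d,\qquad\theta_e=\pi+\xi/d,\qquad-2r\le\xi\le0 .$$

The evader is thus behind the pursuer and heading towards it. The tangent $(i,j)$ has direction $x/d$ modulo $2\pi$, where

$$x=2(ir-jR)+O(d^{-2}),\qquad|\alpha|=\pi+\frac{i(x-R)}d,\qquad|\beta|=\pi+\frac{j(x-\xi)}d .$$

Since $g(\pi+y)=\pi+2y+O(y^3)$,

$$(1-\nu)T_{ij}=d+\pi(r-R)+\frac2d\Big[(ir-jR)^2-irR+jR\xi\Big]+O(d^{-3}).$$

By the intermediate value theorem, some $\xi=-r+O(d^{-2})$ makes $T_{+-}=T_{-+}$. Fix it, and write this common time as $K/(1-\nu)$. For large $d$,

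$$(1-\nu)\max\{T_{++},T_{--}\}\le K-3rR/d. \tag{IX.1}$$

The tangents $(i,-i)$ have $|\alpha|>\pi$ and $|\beta|<\pi$. By Section III-B, they are the unique maximizers $\phi_i$ of $F$ on the two windows, and $K_+=K_-=K$. For $\phi_-$, up to $O(d^{-3})$, we have $|\alpha|-\pi=(2r+3R)/d$ and $\pi-|\beta|=(r+2R)/d$. Hence

$$a_--\nu b_-=2(1-\nu)-\frac{(2r+3R)^2-(r+2R)^2}{2d^2}+O(d^{-4})=-\frac{R^2-r^2}{2d^2}+O(d^{-4})<0. \tag{IX.2}$$

*The pursuer gains by a feint.* Let $P$ use $v_p=u=1$ for a short time $t'$. If $t'$ is small enough, the maximizers stay close to $\phi_\pm$ whatever $E$ does. Then $j_\pm=\mp1$, $3b_+\ge b_-$, and $a_--\nu b_-\le-\omega$ for a fixed $\omega>0$. By Lemma 6 and (III.3),

$$\begin{aligned}3\dot K_++\dot K_-&=-4+2a_-+4v_e-v_e\big[3b_+(1+w)+b_-(1-w)\big]\\&\le-4+2a_-+v_e(4-2b_-)\le-4(1-\nu)-2\omega .\end{aligned}$$

At time $t'$, therefore, $\min K_\pm\le K-(1-\nu)t'-\omega t'/2$. Condition (V.1) holds at that time, because $d$ is large. By Theorem 10(a), $P$ guarantees a total time strictly less than $T_{+-}=T_{-+}$.

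*The evader loses little.* Keep $\phi_\pm$ fixed and follow $\beta_\pm$ continuously, as in Section VI. Let $\nu'=\min\{\nu,\cos2\epsilon\}$, where $\sin\epsilon=2(R+r)/d$. While (VI.2) holds, $E$ uses relays to keep

$$s_e=\nu's_p,\qquad R\big(\theta_e-\theta_e(0)\big)=-\nu'r\big(\theta_p-\theta_p(0)\big).$$

Thus $v_e=\nu'v_p$, and $w=-u$ a.e. where $v_p>0$. Both headings change by at most $2\epsilon$, so $j_i=-i$ persists. Also $a_i-\nu'b_i\ge1+\cos2\epsilon-2\nu'\ge1-\nu'$. By (III.3),

$$\dot F(\phi_i)=v_p\big[-(1-\nu')+(a_i-\nu'b_i)(1-iu)\big]\ge-(1-\nu')\,ir\,\dot\theta_p .$$

Therefore $F(\phi_\pm)\ge K':=K-2r\epsilon(1-\nu')=K-O(d^{-3})$.

As in Proposition 15, $z\cdot\bar n$ does not decrease in this stage, because $\cos\epsilon\ge\nu'$. So there is no capture during it. If (VI.2) ever fails, $E$ commits to the direction with $|\alpha|=\pi$ and moves at the speed $\nu v_p$. Lemma 14, with the pursuer's arclength as time, shows that $E$ guarantees $K'/(1-\nu)$. By (IX.1), this exceeds $T_{++}$ and $T_{--}$ for large $d$. ∎

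## X. Conclusion

The value (III.4) has been verified, with feedback strategies for both players, under the distance conditions of Theorems 10 and 11. For a slow evader, the common tangent solution needs a distance of order $R/\nu$. In game V with $r<R$ and nearly equal speeds, it needs a distance of order $(R+r)/\sqrt{1-\nu}$, because a closer pursuer can gain by a feint. At constant speeds with $\nu\le1/4$ and $\nu^2r\le R$, the formula for the value holds from $60r$ onwards; the constants $60$ and $1/4$ have not been optimized.

Three questions remain open: the exact leading constant in game V, an analogue of Theorem 11 for an evader that can stop, and the exact value at the states of Theorem 12(b).
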